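# A short proof of the max characterizations for sums of the largest eigenvalues of symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Overton and Womersley expressed the sum of the $\kappa$ largest eigenvalues of a real symmetric matrix as the maximum of a linear function over the matrices $0\le U\le I$ of trace $\kappa$, and determined all the maximizers. This paper obtains the value and the maximizers together by applying the Cauchy–Schwarz inequality once to each eigenvector. Their theorem on the largest eigenvalues in absolute value follows by adding two copies of the same estimate, even when the $\kappa$th largest modulus is zero. The subdifferentials of both sums are then derived, as are their generalized gradients for continuously differentiable matrix functions. The results are known; only the economy of the proof is claimed.

**Key words:** symmetric matrix, eigenvalue sum, max characterization, Cauchy–Schwarz inequality, dual matrix, generalized gradient.

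**Short title:** A short proof for eigenvalue sums

## 1 Introduction

Fix integers $1\le\kappa\le n$. For a real symmetric matrix $A$ of order $n$, list the eigenvalues as $\lambda_1\ge\cdots\ge\lambda_n$, and list them again as $\mu_1,\ldots,\mu_n$ with $|\mu_1|\ge\cdots\ge|\mu_n|$. The functions studied here are

$$f_\kappa(A)=\sum_{i=1}^{\kappa}\lambda_i,\qquad g_\kappa(A)=\sum_{i=1}^{\kappa}|\mu_i|. \tag{1.1}$$

Associated with them are two compact convex sets of symmetric matrices,

$$\Phi_{n,\kappa}=\{\,U:\ 0\le U\le I,\ \operatorname{tr}(U)=\kappa\,\} \tag{1.2}$$

and

$$\Psi_{n,\kappa}=\{\,U-V:\ 0\le U\le I,\ 0\le V\le I,\ \operatorname{tr}(U)+\operatorname{tr}(V)=\kappa\,\}. \tag{1.3}$$

The main theorem of Overton and Womersley (1993, Theorem 3.4) states that

$$f_\kappa(A)=\max_{U\in\Phi_{n,\kappa}}\langle A,U\rangle, \tag{1.4}$$

and parametrizes all the maximizers by a *dual matrix*, whose order is the multiplicity of $\lambda_\kappa$. Their Theorem 4.5 does the same for

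$$g_\kappa(A)=\max_{W\in\Psi_{n,\kappa}}\langle A,W\rangle, \tag{1.5}$$

under the standing assumption $\mu_\kappa\neq0$. The maximizers are essential, since they give the generalized gradients and hence the optimality conditions. Both theorems are proved in full in Sections 3.1 and 4.1. The only prior result used there is the spectral theorem.

The original proofs have two stages. In an eigenvector basis for $A$, the diagonal of $U$ lies in a cube, and a linear program identifies the optimal diagonals. The off-diagonal entries are then recovered block by block from semi-definiteness. The proof given here keeps each whole column of $U$, and notes that it lies in a Euclidean ball. A nonzero linear function has exactly one maximizer on a ball. The step that finds the optimal value therefore also finds the columns, and no second stage is needed.

Equation (1.4) is closely related to the maximum principle of Fan (1949); see also Overton and Womersley (1992) and Hiriart-Urruty and Ye (1995). The subdifferentials can be obtained from general theorems on spectral functions, such as those of Lewis (1996) and Drusvyatskiy and Kempton (2015). Sums of singular values are treated by Watson (1993) and Ding (2017).

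The shortest earlier arguments that I know of pass to $H=A-\lambda_\kappa I$, a classical shift familiar from proofs of Fan's principle, and then maximize $\langle H,U\rangle$ over $0\le U\le I$. They do so in one of two ways.

1. Split $H=H_+-H_-$ into positive and negative parts. Then use the facts that a product of two positive semi-definite matrices has nonnegative trace, and has zero trace only if the product is zero. This is complementary slackness in semi-definite programming; see Alizadeh (1995). It is also the usual route to the quantum Neyman–Pearson lemma; see Helstrom (1976) and Jenčová (2010, Lemma 3).

2. Let $\Pi$ project onto the positive eigenspaces of $H$, and put $D=U-\Pi$. Establish the matrix inequality $D^2\le(I-\Pi)D(I-\Pi)-\Pi D\Pi$, and take its inner product with $|H|$. This method comes from mathematical physics; see Bach, Barbaroux, Helffer and Siedentop (1999) and Frank, Lewin, Lieb and Seiringer (2013, Section 2.1). Cancès, Lahbabi and Lewin (2013, Proposition 2.12) describe all the optimizers in an operator setting.

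The present proof uses the same shift, and Lemma 3.1 is the Neyman–Pearson statement. Its proof needs no splitting of $H$, no lemma on products of semi-definite matrices, and no auxiliary matrix inequality. The constraints $U\ge0$ and $U\le I$ are used together, as a bound on the length of a vector. This device is borrowed from the textbook proof that the trace norm and the spectral norm are dual.

The saving over the original proofs is large. The saving over arguments 1 and 2 is modest, and consists of the omissions just listed. In particular, the length bounds used here are the diagonal entries, in an eigenvector basis, of the matrix inequality in argument 2. No new inequality is claimed.

## 2 Notation

The following conventions apply.

1. $\mathcal S_n$ is the space of real symmetric matrices of order $n$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$.
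2. $0\le U\le I$ means that $U$ is symmetric with all its eigenvalues in $[0,1]$.
3. $\|v\|$ is the Euclidean length of a vector $v$.
4. $c_+=\max\{c,0\}=\frac12(c+|c|)$ for real $c$.
5. Blocks of size zero are allowed, and contribute nothing to sums or traces.

The Cauchy–Schwarz inequality is needed only in the following form. If $\|q\|=1$ and $\|v\|\le1$, then

$$q^Tv\le1,\quad\text{with equality if and only if } v=q. \tag{2.1}$$

Both assertions follow from $\|v-q\|^2\le2(1-q^Tv)$.

## 3 Sum of the largest eigenvalues

Given $A\in\mathcal S_n$, choose an orthogonal matrix $Q=[q_1,\ldots,q_n]$ with $Aq_i=\lambda_iq_i$. Given also $\zeta\in\mathbf R$, let $r$ eigenvalues exceed $\zeta$ and let $t$ eigenvalues equal $\zeta$. Put

$$P_1=[q_1,\ldots,q_r],\qquad Q_1=[q_{r+1},\ldots,q_{r+t}].$$

The maximizers will have the form

$$U=Q\operatorname{diag}(I_r,\tilde U,0)\,Q^T=P_1P_1^T+Q_1\tilde UQ_1^T,\qquad\tilde U\in\mathcal S_t. \tag{3.1}$$

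The block diagonal expression shows that such a matrix satisfies

$$\operatorname{tr}(U)=r+\operatorname{tr}(\tilde U),\qquad 0\le U\le I\iff0\le\tilde U\le I. \tag{3.2}$$

Section 3.1 proves the main theorem, and Section 3.2 applies it to matrices depending on parameters.

### 3.1 A max characterization

**Lemma 3.1** *If $A\in\mathcal S_n$, $\zeta\in\mathbf R$ and $0\le U\le I$, then*

$$\langle A-\zeta I,U\rangle\le\sum_{i=1}^n(\lambda_i-\zeta)_+,$$

*with equality if and only if $U$ has the form (3.1).*

**Proof:** The eigenvalues of $2U-I$ lie in $[-1,1]$, so $Uq_i=\frac12(q_i+v_i)$ with $\|v_i\|\le1$. Put $c_i=\lambda_i-\zeta$. Applying (2.1) with $q=\pm q_i$ gives

$$\langle A-\zeta I,U\rangle=\sum_{i=1}^n c_i\,q_i^TUq_i=\sum_{i=1}^n\frac{c_i+c_i\,q_i^Tv_i}{2}\le\sum_{i=1}^n\frac{c_i+|c_i|}{2}, \tag{3.3}$$

with equality exactly when $v_i=\operatorname{sign}(c_i)q_i$ for every $c_i\ne0$. That is, $Uq_i=q_i$ for $i\le r$ and $Uq_i=0$ for $i>r+t$. Since $Q^TUQ$ is symmetric, this is (3.1). ∎

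For the rest of Section 3 take $\zeta=\lambda_\kappa$, so that $r<\kappa\le r+t$.

**Theorem 3.2 (Overton and Womersley)** *For every $A\in\mathcal S_n$ and $\kappa\in\{1,\ldots,n\}$,*

$$\max_{U\in\Phi_{n,\kappa}}\langle A,U\rangle=f_\kappa(A),$$

*and the set of maximizers is*

$$\{\,P_1P_1^T+Q_1\tilde UQ_1^T:\ \tilde U\in\Phi_{t,\kappa-r}\,\}. \tag{3.4}$$

**Proof:** For $U\in\Phi_{n,\kappa}$, Lemma 3.1 gives

$$\langle A,U\rangle=\kappa\zeta+\langle A-\zeta I,U\rangle\le\kappa\zeta+\sum_{i=1}^{\kappa}(\lambda_i-\zeta)=f_\kappa(A).$$

By the same lemma and (3.2), the elements of $\Phi_{n,\kappa}$ giving equality form the set (3.4). This set is nonempty: take $\tilde U=\frac{\kappa-r}{t}I$. ∎

This completes the proof of the main theorem. The rest of the section draws consequences.

**Remark:** Geometrically, $Uq_i$ lies in the ball having the segment from $0$ to $q_i$ as a diameter. The function $y\mapsto c_iq_i^Ty$ is maximized on that ball only at $q_i$ if $c_i>0$, and only at $0$ if $c_i<0$. It is constant if $c_i=0$, and the dual matrix $\tilde U$ records the resulting freedom.

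**Remark:** Fan's principle states that $f_\kappa(A)$ is the maximum of $\operatorname{tr}(Z^TAZ)$ over $Z\in\mathbf R^{n\times\kappa}$ with $Z^TZ=I$. It follows without any discussion of extreme points. Indeed $ZZ^T\in\Phi_{n,\kappa}$ and $\operatorname{tr}(Z^TAZ)=\langle A,ZZ^T\rangle$, while $Z=[q_1,\ldots,q_\kappa]$ attains the bound.

The passage to subgradients uses the separation theorem in the following form (Rockafellar (1970), Theorem 13.1). If $C$ is a nonempty compact convex subset of a Euclidean space, then

$$w\in C\iff\langle d,w\rangle\le\max_{u\in C}\langle d,u\rangle\ \text{ for all } d. \tag{3.5}$$

**Corollary 3.3** *The function $f_\kappa$ is convex on $\mathcal S_n$, and $\partial f_\kappa(A)$ is the set (3.4).*

**Proof:** A maximum of linear functions is convex. By definition, $U\in\partial f_\kappa(A)$ means that $B\mapsto f_\kappa(B)-\langle B,U\rangle$ is minimized at $A$. This function is positively homogeneous, so it is minimized at $A$ exactly when it is nonnegative everywhere and zero at $A$. By Theorem 3.2 and (3.5), the first condition says that $U\in\Phi_{n,\kappa}$. The second then says that $U$ is a maximizer. ∎

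### 3.2 The generalized gradient

Suppose now that $A:\mathbf R^m\to\mathcal S_n$ is continuously differentiable. Write $A_k(x)=\partial A(x)/\partial x_k$ and $f_\kappa(x)=f_\kappa(A(x))$. The quantities $r,t,P_1,Q_1$ refer to $A(x)$.

For a locally Lipschitz function $h$, Clarke (1983) defines

$$h^\circ(x;d)=\limsup_{y\to x,\ \alpha\downarrow0}\frac{h(y+\alpha d)-h(y)}{\alpha},\qquad\partial h(x)=\{\,u:\ u^Td\le h^\circ(x;d)\text{ for all }d\,\}.$$

The function is *subdifferentially regular* if the one-sided derivative $h'(x;d)$ exists and equals $h^\circ(x;d)$ for all $x$ and $d$. The next lemma is a special case of the theorems of Danskin (1967) and Clarke (1983) on max functions. Its standard proof is included so that no nonsmooth calculus has to be assumed.

**Lemma 3.4** *Let $C\subset\mathcal S_n$ be nonempty, compact and convex, and let $A(x)$ be continuously differentiable. Put $h(x)=\max_{U\in C}\langle A(x),U\rangle$, and let $C(x)$ be the set of maximizers. Then $h$ is locally Lipschitz and subdifferentially regular,*

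$$\partial h(x)=\{\,(\langle A_k(x),U\rangle)_{k=1}^m:\ U\in C(x)\,\}, \tag{3.6}$$

*and $h'(x;d)=\max_{u\in\partial h(x)}u^Td$.*

**Proof:** The Lipschitz property follows from

$$|h(x)-h(y)|\le\|A(x)-A(y)\|_F\max_{U\in C}\|U\|_F.$$

Let $G$ be the nonempty compact convex set on the right of (3.6). Fix $d$ and put $\sigma=\max_{u\in G}u^Td$. Every $U\in C(x)$ satisfies

$$h(x+\alpha d)-h(x)\ge\langle A(x+\alpha d)-A(x),U\rangle,$$

so $\liminf_{\alpha\downarrow0}(h(x+\alpha d)-h(x))/\alpha\ge\sigma$.

Next choose $y_j\to x$ and $\alpha_j\downarrow0$ realizing $h^\circ(x;d)$, and choose $U_j\in C(y_j+\alpha_jd)$. After passing to a subsequence, $U_j\to U$, and $U\in C(x)$ by continuity. Since $A$ is continuously differentiable,

$$\frac{h(y_j+\alpha_jd)-h(y_j)}{\alpha_j}\le\Big\langle\frac{A(y_j+\alpha_jd)-A(y_j)}{\alpha_j},U_j\Big\rangle\longrightarrow\sum_{k=1}^md_k\langle A_k(x),U\rangle\le\sigma.$$

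Hence $h'(x;d)=h^\circ(x;d)=\sigma$ for every $d$, and (3.5) gives $\partial h(x)=G$. ∎

**Theorem 3.5** *If $A(x)$ is continuously differentiable, then $f_\kappa(x)$ is locally Lipschitz and subdifferentially regular. Its generalized gradient consists of the vectors $u$ given by*

$$u_k=\operatorname{tr}(P_1^TA_k(x)P_1)+\langle Q_1^TA_k(x)Q_1,\tilde U\rangle,\qquad k=1,\ldots,m, \tag{3.7}$$

*as $\tilde U$ ranges over $\Phi_{t,\kappa-r}$. With $E=\sum_kd_kA_k(x)$, its directional derivative is*

$$f_\kappa'(x;d)=\operatorname{tr}(P_1^TEP_1)+f_{\kappa-r}(Q_1^TEQ_1). \tag{3.8}$$

**Proof:** Take $C=\Phi_{n,\kappa}$ in Lemma 3.4 and substitute (3.4) to obtain (3.7). Then $u^Td=\operatorname{tr}(P_1^TEP_1)+\langle Q_1^TEQ_1,\tilde U\rangle$. Maximizing over $\tilde U$ by Theorem 3.2 gives (3.8). ∎

**Remark:** At a local minimizer all directional derivatives are nonnegative, so some $\tilde U\in\Phi_{t,\kappa-r}$ makes every component of (3.7) vanish. When $f_\kappa(x)$ is convex, for instance when $A(x)$ is affine, this condition is also sufficient. These are the optimality conditions of Overton and Womersley (1993, Section 3.3).

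## 4 Sum of the largest eigenvalues in absolute value

Now take $\zeta=|\mu_\kappa|\ge0$. Define $P_1,Q_1$ from $A$ and $\zeta$ as at the start of Section 3, and write $r_1,t_1$ for their numbers of columns. Define $P_2,Q_2,r_2,t_2$ in the same way from $-A$ and $\zeta$. Thus the columns of $P_2$ belong to the eigenvalues of $A$ below $-\zeta$, and those of $Q_2$ to the eigenvalue $-\zeta$. If $\zeta=0$, each of $Q_1$ and $Q_2$ gives an orthonormal basis of the null space of $A$. In all cases

$$r_1+r_2<\kappa\le r_1+r_2+t_1+t_2. \tag{4.1}$$

### 4.1 A max characterization

**Theorem 4.1** *For every $A\in\mathcal S_n$ and $\kappa\in\{1,\ldots,n\}$,*

$$\max_{W\in\Psi_{n,\kappa}}\langle A,W\rangle=g_\kappa(A).$$

*The maximizers are exactly the matrices*

$$W=P_1P_1^T+Q_1\tilde UQ_1^T-P_2P_2^T-Q_2\tilde VQ_2^T \tag{4.2}$$

*for which $\tilde U\in\mathcal S_{t_1}$ and $\tilde V\in\mathcal S_{t_2}$ satisfy*

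$$0\le\tilde U\le I,\qquad0\le\tilde V\le I,\qquad\operatorname{tr}(\tilde U)+\operatorname{tr}(\tilde V)=\kappa-r_1-r_2. \tag{4.3}$$

**Proof:** Let $U,V$ be any pair satisfying the constraints in (1.3). Applying Lemma 3.1 to $A$ and to $-A$, and using $\zeta\ge0$, gives

$$\begin{aligned}\langle A,U-V\rangle&=\kappa\zeta+\langle A-\zeta I,U\rangle+\langle-A-\zeta I,V\rangle\\&\le\kappa\zeta+\sum_{i=1}^n\big[(\lambda_i-\zeta)_++(-\lambda_i-\zeta)_+\big]\\&=\kappa\zeta+\sum_{i=1}^n(|\mu_i|-\zeta)_+=g_\kappa(A).\end{aligned}$$

Equality holds exactly when $U=P_1P_1^T+Q_1\tilde UQ_1^T$ and $V=P_2P_2^T+Q_2\tilde VQ_2^T$ for some symmetric $\tilde U,\tilde V$. By (3.2), a pair of this form satisfies the constraints in (1.3) exactly when (4.3) holds. Finally, (4.1) shows that (4.3) has the solution $\tilde U=\theta I$, $\tilde V=\theta I$ with $\theta=(\kappa-r_1-r_2)/(t_1+t_2)$. ∎

**Corollary 4.2** *The function $g_\kappa$ is convex on $\mathcal S_n$, and $\partial g_\kappa(A)$ consists of the matrices (4.2) subject to (4.3).*

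**Proof:** The proof of Corollary 3.3 applies with $\Psi_{n,\kappa}$ and Theorem 4.1 in place of $\Phi_{n,\kappa}$ and Theorem 3.2. ∎

### 4.2 The generalized gradient

**Theorem 4.3** *If $A(x)$ is continuously differentiable, then $g_\kappa(x)=g_\kappa(A(x))$ is locally Lipschitz and subdifferentially regular. Its generalized gradient consists of the vectors $w$ given by*

$$\begin{aligned}w_k={}&\operatorname{tr}(P_1^TA_k(x)P_1)+\langle Q_1^TA_k(x)Q_1,\tilde U\rangle\\&-\operatorname{tr}(P_2^TA_k(x)P_2)-\langle Q_2^TA_k(x)Q_2,\tilde V\rangle,\qquad k=1,\ldots,m,\end{aligned}$$

*as $(\tilde U,\tilde V)$ ranges over the solutions of (4.3), all spectral quantities being those of $A(x)$.*

**Proof:** Take $C=\Psi_{n,\kappa}$ in Lemma 3.4 and substitute (4.2). ∎
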